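# Weighted Rank Reduction of Correlation Matrices by Majorization: An Asymptotically Sharp Bound on the Limiting Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization algorithm of Pietersz and Groenen fits a correlation matrix of rank $d$ by weighted least squares. Its convergence theorem yields stationary points, with no bound on their quality. We compare the limit with the global optimum of a smaller rank $m$, for positive weights that differ by at most a factor $\kappa$ after row and column scaling. If $d$ is large enough in terms of $m$ and $\kappa$, then from almost every starting point the limiting squared error is at most an explicit multiple of the best rank-$m$ squared error. This multiple does not depend on the input matrix or its size. If $m$ and $d-m$ tend to infinity with $d/m\to\alpha>\kappa-1$, it tends to $\max\{1,\kappa/(\alpha+1-\kappa)\}^2$. The limit is best possible, and for $\alpha<\kappa-1$ and large $m$ no finite multiple exists. No further hypothesis is needed if the eigenvalue used by the algorithm is increased by an arbitrary $\delta>0$. For the unchanged algorithm, we assume that the vectors being normalized stay away from zero and that each asset is correlated with some other asset. Under the same conditions, convergence is linear for almost every input.

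**Key words:** correlation matrix, rank, general weights, majorization, global convergence

**JEL Classification:** C61, G13

## 1 Introduction

This paper concerns the quality of the low-rank correlation matrices produced by majorization. Such matrices are needed when $n$ correlated interest rates are simulated with only $d$ Brownian factors. Rate $i$ is assigned a unit vector $x_i\in\mathbb R^d$ of factor loadings, and the model correlations $\langle x_i,x_j\rangle$ should be close to given targets $r_{ij}$. Since some correlations matter more than others to the product being priced, the errors are weighted. With $X$ the $n\times d$ matrix with rows $x_i^T$, the problem is to

$$
\text{minimize}\quad f(X):=\frac1c\sum_{i<j}w_{ij}\big(r_{ij}-\langle x_i,x_j\rangle\big)^2\quad\text{subject to}\quad \|x_1\|=\dots=\|x_n\|=1, \tag{1}
$$

where $c=4\sum_{i<j}w_{ij}$. We write $f_m^*$ for the global minimum of (1) with $d$ replaced by $m$.

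Throughout, $n\ge4$ and $2\le d\le n$. The matrix $R=(r_{ij})$ is symmetric with unit diagonal, and need not be positive semidefinite. The weights are symmetric and positive, and $\kappa\ge1$ is a number such that

$$
\omega_i\omega_j\le w_{ij}\le\kappa\,\omega_i\omega_j\qquad(i\ne j) \tag{2}
$$

for some $\omega_1,\dots,\omega_n>0$. The ratio of the largest to the smallest weight is always an admissible $\kappa$.

Pietersz & Groenen (2004) proposed a majorization algorithm for (1), one of whose main attractions is that it accepts general weights. Their Theorem 1 states that its limit points are stationary. It leaves open how well these points fit $R$.

We bound the limiting value of $f$ by a multiple of $f_m^*$, for $m$ sufficiently far below $d$. The bound holds from almost every starting point, for runs that are *regular* in the sense of Section 3. Every run is regular if the eigenvalue in the algorithm is increased by any $\delta>0$. For the unchanged algorithm we give a sufficient condition for regularity that can be checked at any iterate, and we also require a non-zero off-diagonal entry in each row of $R$.

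For fixed $\kappa$, with $m\to\infty$, $d-m\to\infty$ and $d/m\to\alpha$, we determine the best possible multiple.

(i) If $\alpha\ge2\kappa-1$, it tends to $1$.

(ii) If $\kappa-1<\alpha<2\kappa-1$, it tends to $\kappa^2/(\alpha+1-\kappa)^2$.

(iii) If $\alpha<\kappa-1$, it is eventually infinite. From an open set of starting points, the algorithm can then fail to reproduce a correlation matrix of rank $m$.

The upper bound is explicit for finite $m$ and $d$. For example, the multiple is at most $1+8\kappa/d^2$ whenever $d\ge4\kappa m$.

We first review earlier work and recall the algorithm. We then prove the bound and study the local rate of convergence. Finally, we construct examples showing that the bound is asymptotically sharp.

## 2 Literature Review

Four lines of work are relevant.

First, there are results specific to (1). For equal weights, Zhang & Wu (2003) and Grubišić & Pietersz (2007) give a sufficient condition for a stationary point to be a global minimum. It is checked after the computation and may fail. Gao & Sun (2010) treat general weights by a majorized penalty method.

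Second, there is the general theory of block methods. Peng & Vidal (2023) and Li, Balzano, Needell & Lyu (2023) prove convergence to the set of stationary points, together with complexity bounds, on products of manifolds. Convergence of the whole sequence is usually derived from the Łojasiewicz inequality, as in Absil, Mahony & Andrews (2005). Avoidance of strict saddle points from almost every start is proved for several first-order methods by Lee et al. (2019), and on products of spheres by Wang, Chang & Kolter (2017) and Muşat & Boumal (2025). Our Appendix A adapts these ideas to an update that need be neither differentiable nor invertible. Such arguments do not by themselves bound the objective value at the limit.

Third, extra rank is known to improve second-order stationary points of factorized problems *without* a diagonal constraint. For an objective with condition number $\kappa$, Ha, Liu & Barber (2020) show that such points compete with the best rank-$m$ matrix when $d$ is of order $\kappa^2m$. R. Y. Zhang (2022) shows that they are global minima if the convex problem has a solution of rank $m\le d$ and $d>(\kappa-1)^2m/4$. Both papers give examples in which the quadratic dependence is needed. A linear dependence has been obtained for thresholding algorithms by adding shrinkage or regularization (Liu & Barber 2020, Axiotis & Sviridenko 2022). In our setting the unit diagonal has this effect, because it fixes the trace (Lemma 4).

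Fourth, there are results for related geometries. For linear objectives on products of spheres, Mei, Misiakiewicz, Montanari & Oliveira (2017) obtain an optimality gap of order $1/d$ by averaging the second-order condition over projected directions. Lemma 3 uses their averaging, confined to the weakest principal axes of $X$. The examples of O'Carroll, Srinivas & Vijayaraghavan (2022) place the rows at antipodal coordinate vectors, as ours do. For fitting squared Euclidean distances, Criscitiello, McRae, Rebjock & Boumal (2026), Criscitiello (2026) and Yan & Zhao (2026) show that extra dimensions remove spurious local minima, the last with one extra dimension. Those results concern exact data and equal weights.

We know of no earlier relative bound for the limit of majorization in (1) with unequal weights.

## 3 Majorization

Put $F=cf/2$. As a function of the single row $x=x_i$, it equals $\frac12x^TBx-b^Tx$ plus a constant, where

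$$
B=\sum_{j\ne i}w_{ij}x_jx_j^T,\qquad b=\sum_{j\ne i}w_{ij}r_{ij}x_j .
$$

Choose $\lambda\ge\lambda_{\max}(B)$ and let $D=\lambda I-B$. On the unit sphere, $F$ agrees up to a constant with the concave function $-\frac12x^TDx-b^Tx$, which is majorized by its linearization. Minimizing the linearization gives the *row update*

$$
z=Dx+b,\qquad x^+=z/\|z\|, \tag{3}
$$

with $x^+=x$ if $z=0$. A *sweep* updates rows $1,\dots,n$ in turn. A *run* is the infinite sequence $X^{(0)},X^{(1)},\dots$ obtained by repeated sweeps. We consider three rules for $\lambda$.

- **(L1)** $\lambda=\lambda_{\max}(B)$. This is Algorithm 1 of Pietersz & Groenen (2004).
- **(L2)** $\lambda=\operatorname{tr}B=\sum_{j\ne i}w_{ij}$. This is the weighted form of the variant in their Section 5.5.
- **(L3)** $\lambda=\lambda_{\max}(B)+\delta$, for a fixed $\delta>0$.

In all cases $z=\|z\|x^+$, so $z^T(x^+-x)=\frac12\|z\|\|x^+-x\|^2$. Expanding the quadratic shows that a row update decreases $F$ by exactly

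$$
\tfrac12(x^+-x)^T\big(D+\|z\|I\big)(x^+-x). \tag{4}
$$

We call a run *regular* if $\lambda-\lambda_{\max}(B)+\|z\|$ has a positive lower limit along its row updates. Under (L1) this says that $z$ eventually stays away from zero. The case $z=0$ also affects the original convergence proof, which uses continuity of (3).

**Lemma 1 (Regular runs)** *Under (L3), every run is regular. Under (L2), every run is regular if none of the signed sums $\sum_{j\ne i}\pm w_{ij}r_{ij}$ vanishes, and hence for almost every $R$. Under any of the rules, a run is regular if some iterate satisfies*

$$
cf(X^{(k)})<\min_i\sum_{j\ne i}w_{ij}r_{ij}^2 .
$$

*Proof:* The first claim is immediate. For the second, compactness reduces the claim to showing that $z\ne0$ whenever $\operatorname{tr}B=\lambda_{\max}(B)$. In that case $x_j=\pm e$ for all $j\ne i$ and some unit vector $e$. Then $De=0$, so $e^Tz$ is one of the signed sums.

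For the third, the inequality $2rt\ge r^2-(r-t)^2$ gives

$$
\|z\|\ge x_i^Tz\ge\sum_{j\ne i}w_{ij}r_{ij}\langle x_i,x_j\rangle\ge\frac12\Big(\sum_{j\ne i}w_{ij}r_{ij}^2-cf(X)\Big), \tag{5}
$$

and $f$ does not increase along a run. □

## 4 Convergence Analysis

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. We also put $\langle A,A'\rangle_W=\sum_{i\ne j}w_{ij}A_{ij}A'_{ij}$ and $\|A\|_W^2=\langle A,A\rangle_W$. With $C=XX^T$ and $E=R-C$, we have $F=\frac14\|E\|_W^2$. Gradients and null sets of starting points refer to the product of spheres.

A point $X$ is *stationary* if there are multipliers $\gamma_i$ such that the symmetric matrix $N$ with entries

$$
N_{ij}=w_{ij}E_{ij}\quad(i\ne j),\qquad N_{ii}=\gamma_i
$$

satisfies $NX=0$. A matrix $V$ is *tangent* at $X$ if its rows satisfy $v_i\perp x_i$. At a stationary point, the Hessian of $F$ is the following quadratic form on tangent matrices:

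$$
Q(V)=\tfrac12\|XV^T+VX^T\|_W^2-\langle N,VV^T\rangle . \tag{6}
$$

The point is *second-order stationary* if $Q$ is positive semidefinite.

### 4.1 Global Convergence

For $1\le m<d$, define

$$
\beta=\frac{\kappa m}{d+m}\cdot\frac{d-m+1}{d-m},\qquad \varepsilon=\frac{\sqrt\kappa}{d-m}. \tag{7}
$$

**Theorem 1 (Global convergence)** *Assume (2) and use one of the rules (L1)–(L3). Under (L1), assume that each row of $R$ has a non-zero off-diagonal entry. Then every regular run converges to a stationary point $X^{(\infty)}$. Moreover, there is a null set of starting points outside which every regular run satisfies the following, for all $1\le m<d$.*

*(i) If $\beta+\varepsilon<1$, then*

$$
f(X^{(\infty)})\le\max\Big\{\frac{\beta}{1-\beta-\varepsilon},\ \frac1{1-\varepsilon}\Big\}^2f_m^* .
$$

*(ii) If $2\beta+\varepsilon^2<1$, then*

$$
f(X^{(\infty)})\le\Big(1+\frac{\varepsilon^2}{1-2\beta-\varepsilon^2}\Big)f_m^* .
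$$

*(iii) If $R$ is a correlation matrix and $d\ge3$, then $f(X^{(\infty)})\le1/(4(d-2))$, whatever the value of $\kappa$.*

If $R$ is a correlation matrix of rank $m$ and $\beta+\varepsilon<1$, part (i) says that these runs converge to a global minimum. If $d\ge4\kappa m$, then $\beta\le1/3$ and $\varepsilon^2\le16\kappa/(9d^2)\le1/9$, so part (ii) gives the factor $1+8\kappa/d^2$.

Some starting points must be excluded, since rows that start in a proper subspace remain there. The theorem therefore makes no claim about a prescribed start, such as the modified principal components solution. It does apply, with probability one, after an arbitrarily small perturbation that has a density.

The proof uses three lemmas.

**Lemma 2 (Limits of regular runs)** *Under the hypotheses of Theorem 1, every regular run converges to a stationary point. The starting points of regular runs whose limit is not second-order stationary form a null set.*

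*Proof:* See Appendix A. □

**Lemma 3 (Averaged curvature)** *Let $X$ be second-order stationary and $2\le p\le d$. Let $\bar x_i$ consist of the last $p$ coordinates of $x_i$. Choose unit vectors $q_i\in\mathbb R^p$ with $\bar x_i=\|\bar x_i\|q_i$, and put $t_{ij}=\langle q_i,q_j\rangle$. Then, for all $u\in\mathbb R^n$,*

$$
(p-1)\,u^TNu\le\sum_{i\ne j}w_{ij}(1-t_{ij}^2)\Big\{E_{ij}u_iu_j+\tfrac12\|u_j\bar x_i-u_i\bar x_j\|^2\Big\}. \tag{8}
$$

*The same holds if the rows are constrained to spheres of arbitrary positive radii.*

*Proof:* Let $P_i=I-q_iq_i^T$. For $g\in\mathbb R^p$, the matrix $V$ with rows $v_i=(0,u_iP_ig)$ is tangent. We sum the inequalities $Q(V)\ge0$ over the vectors $g$ of an orthonormal basis. First,

$$
\sum_g\langle v_i,v_j\rangle=u_iu_j\operatorname{tr}(P_iP_j)=u_iu_j\big\{(p-1)-(1-t_{ij}^2)\big\}.
$$

Since $t_{ii}=1$, it follows that

$$
\sum_g\langle N,VV^T\rangle=(p-1)u^TNu-\sum_{i\ne j}w_{ij}(1-t_{ij}^2)E_{ij}u_iu_j .
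$$

Second, $\|P_jq_i\|^2=1-t_{ij}^2$ and $\langle P_jq_i,P_iq_j\rangle=-t_{ij}(1-t_{ij}^2)$. Hence

$$
\sum_g\big(\langle x_i,v_j\rangle+\langle x_j,v_i\rangle\big)^2=\|u_jP_j\bar x_i+u_iP_i\bar x_j\|^2=(1-t_{ij}^2)\|u_j\bar x_i-u_i\bar x_j\|^2 .
$$

Substitution in (6) gives (8). Neither (6) nor this calculation depends on the radii. □

The next lemma is responsible for the linear dependence on $\kappa$.

**Lemma 4 (Matrices of equal trace)** *Let $C$ and $Y$ be positive semidefinite $n\times n$ matrices of equal trace, with ranks at most $d$ and $m<d$, respectively. Let $a_1\ge\dots\ge a_d$ be the $d$ largest eigenvalues of $C$, let $\bar a$ be the mean of $a_m,\dots,a_d$, and let $P$ be the orthogonal projection onto $\ker C$. Then*

$$
\bar a\,\langle P,Y\rangle\le\frac m{d+m}\|Y-C\|_F^2 .
$$

*Proof:* Put $\nu=\bar a(d+m)/(2m)$, so that $\nu\ge\bar a$. We must show that $S:=\|Y-C\|_F^2-2\nu\langle P,Y\rangle$ is nonnegative.

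For $\theta\ge0$, let $\phi(t)=t^2+2\theta t$ and $K=C+\nu P+\theta I$. Equality of the traces gives

$$
S=\|Y\|_F^2-2\langle Y,K\rangle+\sum_{k=1}^d\phi(a_k).
$$

By the Eckart–Young theorem, $2\langle Y,K\rangle-\|Y\|_F^2$ is at most the sum of squares of the $m$ largest eigenvalues of $K$. These are $a_1+\theta,\dots,a_{m-l}+\theta$ together with $l$ copies of $\nu+\theta$, for some $0\le l\le m$ that does not depend on $\theta$. Thus

$$
S\ge\sum_{k=m-l+1}^d\phi(a_k)-l\phi(\nu)-m\theta^2 .
$$

If $l=0$, take $\theta=0$. If $l\ge1$, the $d-m+l$ eigenvalues in the sum have mean at least $\bar a$. As $\phi$ is convex and increasing on $[0,\infty)$,

$$
S\ge(d-m+l)\phi(\bar a)-l\phi(\nu)-m\theta^2\ge d\,\phi(\bar a)-m(\nu+\theta)^2 .
$$

Take $\theta=\bar a(d-m)/(2m)$. Then $\phi(\bar a)=d\bar a^2/m$ and $\nu+\theta=d\bar a/m$, so the right-hand side is zero. □

*Proof of Theorem 1:* By Lemma 2, it suffices to prove (i)–(iii) at an arbitrary second-order stationary point $X$. Let $Y$ be a correlation matrix of rank at most $m$ attaining $f_m^*$.

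For (i) and (ii), multiply $x_i$ by $\sqrt{\omega_i}$, multiply $r_{ij}$ and $Y_{ij}$ by $\sqrt{\omega_i\omega_j}$, and divide $w_{ij}$ by $\omega_i\omega_j$. This preserves objective values, ranks and second-order stationarity, now on spheres of radii $\sqrt{\omega_i}$. The new weights lie in $[1,\kappa]$. The matrix $\Delta:=Y-C$ has zero diagonal, so $\operatorname{tr}Y=\operatorname{tr}C$ and $\|\Delta\|_F\le\|\Delta\|_W$.

After a rotation, $X^TX=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d$. Apply Lemma 3 with $p=d-m+1$, and let $\bar a$ and $P$ be as in Lemma 4. We have

$$
\frac12\sum_{i,j}\|u_j\bar x_i-u_i\bar x_j\|^2=\|u\|^2\sum_i\|\bar x_i\|^2-\Big\|\sum_iu_i\bar x_i\Big\|^2\le p\bar a\|u\|^2 .
$$

Write the positive semidefinite matrix $Z:=PYP=P\Delta P$ as a sum of matrices $uu^T$, and add the corresponding inequalities (8). By the Cauchy–Schwarz inequality,

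$$
(p-1)\langle N,Z\rangle\le\kappa p\bar a\,\langle P,Y\rangle+\sqrt\kappa\,\|E\|_W\|Z\|_F .
$$

Since $NX=0$, we have $N=PNP$, and so $\langle N,Z\rangle=\langle N,\Delta\rangle=\langle E,\Delta\rangle_W$. Also $\|Z\|_F\le\|\Delta\|_F$. Lemma 4 now yields

$$
\langle E,\Delta\rangle_W\le\beta\|\Delta\|_W^2+\varepsilon\|E\|_W\|\Delta\|_W . \tag{9}
$$

It remains to compare $2cf(X)=\|E\|_W^2$ with $2cf_m^*=\|E-\Delta\|_W^2$. We may assume $E\ne0$. Put $s=\|\Delta\|_W/\|E\|_W$. For any $\beta'\ge\beta$, the triangle inequality and (9) give

$$
\frac{f_m^*}{f(X)}\ge\max\big\{(s-1)^2,\ \psi(s)\big\},\qquad\psi(s):=1-2\varepsilon s+(1-2\beta')s^2 .
$$

For (ii), take $\beta'=\beta$. The minimum of $\psi$ is then $1-\varepsilon^2/(1-2\beta)$, which gives the claim.

For (i), take $\beta'=\max\{\beta,(1-\varepsilon)/(2-\varepsilon)\}$ and $s_0=(1-\varepsilon)/\beta'$. Then $1<s_0\le2-\varepsilon$ and $1-2\beta'\le\varepsilon/(2-\varepsilon)$, so $\psi$ is non-increasing on $[0,s_0]$. Moreover $\psi(s_0)=(s_0-1)^2$, and $(s-1)^2$ is increasing for $s\ge s_0$. Therefore

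$$
\frac{f_m^*}{f(X)}\ge(s_0-1)^2=\min\Big\{\frac{1-\beta-\varepsilon}{\beta},\ 1-\varepsilon\Big\}^2 .
$$

For (iii), use the unscaled problem and $p=d$, so that $t_{ij}=C_{ij}$. Write $R$ as a sum of matrices $uu^T$ and add the inequalities (8). The left-hand side becomes $(d-1)\langle N,R\rangle=(d-1)\|E\|_W^2$. The expression in braces becomes

$$
E_{ij}r_{ij}+1-r_{ij}C_{ij}=E_{ij}^2+1-C_{ij}^2 .
$$

Hence $(d-2)\|E\|_W^2\le\sum_{i\ne j}w_{ij}=c/2$, which is (iii). □

### 4.2 Local Rate of Convergence

Proposition 1 of Pietersz & Groenen (2004) asserts a sub-linear rate. However, the last step of their Equation (14) replaces $z^{(k)}$ by $\|z^{(k)}\|x^{(k)}$, whereas it equals $\|z^{(k)}\|x^{(k+1)}$. A standard genericity argument shows that the typical rate is linear.

**Proposition 1 (Local rate of convergence)** *Fix the weights and one of the rules (L1)–(L3). For almost every $R$, each regular run satisfies $\|X^{(k)}-X^{(\infty)}\|_F=O(\zeta^k)$ for some $\zeta<1$. For such $R$, and outside a null set of starting points, the limit of a regular run is a local minimum.*

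*Proof:* For $1\le p\le d$, the correlation matrices of rank $p$ form a smooth manifold (Grubišić & Pietersz 2007). On it, $f$ is a multiple of the squared $W$-distance to $R$. For almost every $R$, the squared distance has only non-degenerate critical points (Milnor 1963, Theorem 6.6).

The normal bundle of this manifold is parametrized by the pairs $(C,N)$ with $N$ symmetric and $NC=0$. It has dimension $n(n-1)/2$, and $C$ is critical for $R$ exactly when $r_{ij}=C_{ij}+N_{ij}/w_{ij}$, $i\ne j$, for such a pair. The pairs with $\operatorname{rank}N<n-p$ form a null subset of the bundle, so the corresponding matrices $R$ form a null set.

Take $R$ outside these finitely many null sets, with all entries non-zero. Let $X$ be stationary of rank $p$, and rotate it to the form $[X_1\ 0]$, where $X_1$ has $p$ columns. For a tangent matrix $V=[V_1\ V_2]$, the form (6) is the Hessian at $X_1$ evaluated at $V_1$, minus $\langle N,V_2V_2^T\rangle$. Its kernel therefore consists of the matrices $[X_1A\ \ X_1M]$ with $A$ skew-symmetric and $M$ arbitrary. This is the tangent space of the orbit of $X$ under orthogonal transformations.

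By the Morse–Bott lemma, $F-F(X)$ is locally a non-degenerate quadratic form in coordinates transverse to the orbit. Thus $|F-F(X)|=O(\|\operatorname{grad}F\|^2)$ near $X$, and $X$ is a local minimum if it is second-order stationary. Take $X=X^{(\infty)}$. By (10) in Appendix A, $F(X^{(k)})-F(X)$ decreases geometrically, and the step lengths are bounded by a multiple of its square root. This gives the rate. The last claim follows from Lemma 2. □

## 5 Worst-Case Examples

The examples in this section use true correlation matrices and only two values for the weights.

**Theorem 2 (Attracting local minima)** *Let $3\le m<d$ and $\kappa\ge1$, and let $0<\tau\le1$ satisfy*

$$
\tau<\frac{\kappa(m-1)+1}{d+m-1}.
$$

*There are a correlation matrix $R$ of order $n=2dm$ and weights in $\{1,\kappa\}$ with the following property. Under each of (L1)–(L3), all runs from a non-empty open set of starting points are regular and satisfy*

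$$
f(X^{(\infty)})>0,\qquad(1-\tau)^2f(X^{(\infty)})\ge\tau^2f_m^* .
$$

*If $d-1<(\kappa-1)(m-1)$, then $\tau=1$ is allowed, and $R$ then has rank $m$.*

*Proof:* Index the rows by triples $(k,l,\sigma)$ with $1\le k\le d$, $1\le l\le m$ and $\sigma=\pm1$. Let $x_{kl\sigma}=\sigma e_k$, where $e_k$ is the $k$th coordinate vector, and let $C=XX^T$. Let $Y$ have entry $1$ when $l=l'$ and $0$ otherwise. It is a correlation matrix of rank $m$. Put

$$
R=(1-\tau)C+\tau Y .
$$

Give a pair of rows weight $1$ if $k=k'$ or $l=l'$, and weight $\kappa$ otherwise. Write $\Omega=\kappa(m-1)+1$.

The residual $E=\tau(Y-C)$ is supported on pairs of weight $1$. Since $YX=0$ and $CX=2mX$, the point $X$ is stationary, with

$$
N=\tau(Y-C+2mI)=\tau(Y+2mP),
$$

where $P$ projects onto $\ker C$.

Split a tangent matrix into parts that are even and odd in $\sigma$, by writing $v_{kl\sigma}=u_{kl}+\sigma o_{kl}$ with $u_{kl},o_{kl}\perp e_k$. The form $Q$ is invariant under interchanging the rows $v_{kl,+}$ and $v_{kl,-}$ for all $k,l$. Hence $Q(V)=Q(V_{\rm even})+Q(V_{\rm odd})$.

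For the even part, summing over the signs in (6) gives

$$
Q(V_{\rm even})=4(\Omega-\tau m)\sum_{k,l}\|u_{kl}\|^2-4\tau\sum_l\Big\|\sum_ku_{kl}\Big\|^2 .
$$

Each coordinate of $\sum_ku_{kl}$ has at most $d-1$ non-zero terms, so

$$
Q(V_{\rm even})\ge4\big\{\Omega-\tau(d+m-1)\big\}\sum_{k,l}\|u_{kl}\|^2 .
$$

This is positive unless $V_{\rm even}=0$.

For the odd part, put $S=XV_{\rm odd}^T+V_{\rm odd}X^T$, which has zero diagonal. We have $YV_{\rm odd}=0$. The two off-diagonal blocks of $S$ with respect to $P$ show that $\frac12\|S\|_F^2\ge2m\|PV_{\rm odd}\|_F^2$. Hence

$$
Q(V_{\rm odd})\ge\frac12\sum_{i\ne j}(w_{ij}-\tau)S_{ij}^2\ge0 .
$$

Since $\kappa>\tau$, the equality $Q(V_{\rm odd})=0$ forces $\langle o_{kl},e_{k'}\rangle=-\langle o_{k'l'},e_k\rangle$ whenever $k\ne k'$ and $l\ne l'$. As $m\ge3$, the vector $o_{kl}$ is then independent of $l$, and $V_{\rm odd}=XA$ with $A$ skew-symmetric.

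Thus $Q$ is positive except along the orbit $\mathcal O$ of $X$ under orthogonal transformations. It follows that $f>f(X)$ at all points near $\mathcal O$ that do not lie on it.

On $\mathcal O$ we have $z=(\lambda-2m\tau)x_i$ and $\lambda\ge\lambda_{\max}(B)\ge2\Omega>2m\tau$. The row updates therefore fix $\mathcal O$ and are continuous near it. Choose a compact neighbourhood $U$ of $\mathcal O$ on which no $z$ vanishes and on which $f>f(X)$ off $\mathcal O$. Choose an open neighbourhood $U'\subset U$ of $\mathcal O$ that each row update maps into $U$. For some $\eta>0$ we have $f\ge f(X)+\eta$ on $U\setminus U'$.

Since $f$ does not increase, the open set $U'\cap\{f<f(X)+\eta\}$ is invariant under row updates. Runs starting there are regular and have $f(X^{(\infty)})\ge f(X)$. Finally,

$$
2cf(X)=\tau^2\|Y-C\|_W^2>0,\qquad 2cf_m^*\le(1-\tau)^2\|Y-C\|_W^2 . \qquad\square
$$

Fix one of the three rules. Let $\rho(\kappa,d,m)$ be the smallest factor such that, for all $n$, $R$ and weights allowed in Theorem 1, regular runs satisfy $f(X^{(\infty)})\le\rho f_m^*$ outside a null set of starting points. Put $\rho=\infty$ if there is no such factor.

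**Corollary 1 (The best factor)** *Fix $\kappa$. Let $m\to\infty$ and $d-m\to\infty$, with $d/m\to\alpha\in[1,\infty)$. Then*

$$
\rho(\kappa,d,m)\to
\begin{cases}
\max\Big\{1,\dfrac{\kappa}{\alpha+1-\kappa}\Big\}^2&\text{if }\alpha>\kappa-1,\\[2mm]
\infty&\text{if }\alpha\le\kappa-1 .
\end{cases}
$$

*If $\alpha<\kappa-1$, then $\rho(\kappa,d,m)=\infty$ for all large $m$.*

*Proof:* In (7), $\beta\to\kappa/(\alpha+1)$ and $\varepsilon\to0$, so Theorem 1(i) gives the upper bound. In Theorem 2 we may let $\tau\to\min\{1,\kappa/(\alpha+1)\}$, and we may eventually take $\tau=1$ if $\alpha<\kappa-1$.

It remains to show $\rho\ge1$. Take equal weights and $r_{ij}=2$ for $i\ne j$, so that $f_d^*=f_m^*=f_1^*>0$. Runs starting with $f$ close to this value keep all inner products close to $1$. They are regular by the first two inequalities in (5). □

## 6 Conclusions

For positive weights satisfying (2), we have replaced stationarity of the limit by a comparison with a global optimum. The comparison holds for regular runs from almost every starting point, under the hypotheses of Theorem 1. When $m$ and $d-m$ are large, about $(\kappa-1)m$ factors are necessary and sufficient for a finite relative bound. About $(2\kappa-1)m$ factors are necessary and sufficient for that bound to approach $1$.

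We have not determined the best factor for small $m$. We have also not decided whether irregular runs of the unchanged algorithm can start from a set of positive measure. Rule (L3) avoids this question at no extra cost per sweep.

## References

Absil, P.-A., Mahony, R. & Andrews, B. (2005), 'Convergence of the iterates of descent methods for analytic cost functions', *SIAM Journal on Optimization* **16**(2), 531–547.

Axiotis, K. & Sviridenko, M. (2022), Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime, *in* 'International Conference on Machine Learning'.

Criscitiello, C. (2026), Doubling the dimension yields a benign landscape for the squared-stress, arXiv:2608.16799.

Criscitiello, C., McRae, A. D., Rebjock, Q. & Boumal, N. (2026), 'Sensor network localization has a benign landscape after low-dimensional relaxation', *Mathematical Programming*, arXiv:2507.15662.

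Gao, Y. & Sun, D. (2010), A majorized penalty approach for calibrating rank constrained correlation matrix problems, Working paper, National University of Singapore.

Grubišić, I. & Pietersz, R. (2007), 'Efficient rank reduction of correlation matrices', *Linear Algebra and its Applications* **422**, 629–653.

Ha, W., Liu, H. & Barber, R. F. (2020), 'An equivalence between critical points for rank constraints versus low-rank factorizations', *SIAM Journal on Optimization* **30**(4), arXiv:1812.00404.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. & Recht, B. (2019), 'First-order methods almost always avoid strict saddle points', *Mathematical Programming* **176**, 311–337.

Li, Y., Balzano, L., Needell, D. & Lyu, H. (2023), Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization, arXiv:2312.10330.

Liu, H. & Barber, R. F. (2020), 'Between hard and soft thresholding: Optimal iterative thresholding algorithms', *Information and Inference* **9**(4).

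Łojasiewicz, S. (1965), *Ensembles Semi-Analytiques*, IHES, Bures-sur-Yvette.

Mei, S., Misiakiewicz, T., Montanari, A. & Oliveira, R. I. (2017), Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, *in* 'Conference on Learning Theory'.

Milnor, J. (1963), *Morse Theory*, Princeton University Press, Princeton.

Muşat, A.-A. & Boumal, N. (2025), Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.

O'Carroll, L., Srinivas, V. & Vijayaraghavan, A. (2022), The Burer-Monteiro SDP method can fail even above the Barvinok-Pataki bound, arXiv:2211.12389.

Peng, L. & Vidal, R. (2023), Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples, arXiv:2305.14744.

Pietersz, R. & Groenen, P. J. F. (2004), 'Rank reduction of correlation matrices by majorization', *Quantitative Finance* **4**(6), 649–662. Numbering refers to the version of 8 September 2004.

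Wang, P.-W., Chang, W.-C. & Kolter, J. Z. (2017), The Mixing method: Low-rank coordinate descent for semidefinite programming with diagonal constraints, arXiv:1706.00476.

Yan, L. & Zhao, H. (2026), One extra dimension suffices for the complete-graph squared-stress, arXiv:2610.06531.

Zhang, R. Y. (2022), Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization, arXiv:2207.01789.

Zhang, Z. & Wu, L. (2003), 'Optimal low-rank approximation to a correlation matrix', *Linear Algebra and its Applications* **364**, 161–187.

## A Proof of Lemma 2

**Step 1: Convergence.** Let $s_k=\|X^{(k+1)}-X^{(k)}\|_F$. Just before row $i$ is updated, its gradient is

$$
-(I-xx^T)z=-\|z\|(I-xx^T)(x^+-x).
$$

The configuration at that moment is within $s_k$ of $X^{(k)}$, the gradient is Lipschitz, and $z$ is bounded. Together with (4) and regularity, this gives constants $K_1,K_2>0$ such that, for large $k$,

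$$
F(X^{(k)})-F(X^{(k+1)})\ge K_1s_k^2,\qquad\|\operatorname{grad}F(X^{(k)})\|\le K_2s_k . \tag{10}
$$

Let $F_\infty=\lim F(X^{(k)})$ and $\varphi_k=F(X^{(k)})-F_\infty$. If some $\varphi_k$ is zero, the run is eventually constant by (10).

Otherwise we use the inequality of Łojasiewicz (1965). For an analytic function on a compact analytic manifold, it provides $\vartheta\in(0,1)$ and $K_3$ such that $|F-F_\infty|^{1-\vartheta}\le K_3\|\operatorname{grad}F\|$ near the level set $\{F=F_\infty\}$. By concavity and (10), for large $k$,

$$
\varphi_k^\vartheta-\varphi_{k+1}^\vartheta\ge\vartheta\varphi_k^{\vartheta-1}(\varphi_k-\varphi_{k+1})\ge\frac{\vartheta K_1}{K_2K_3}\,s_k .
$$

Hence $\sum s_k<\infty$. The run converges, and its limit is stationary by (10).

**Step 2: Preimages of null sets are null.** It suffices to treat one row update. Fix the other rows. On the sphere, $z=(D+bx^T)x$, and the derivative of $z$ in a tangent direction $v$ is $Dv=(D+bx^T)v$. So (3) is a local diffeomorphism wherever

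$$
\det(D+bx^T)=\det D+x^T\operatorname{adj}(D)\,b
$$

is non-zero. This affine function of $x$ vanishes only on a null subset of the sphere, unless both $\det D=0$ and $\operatorname{adj}(D)b=0$. By Fubini's theorem, it is enough to exclude that case for almost every choice of the other rows.

Under (L3), $D$ is always invertible. Under (L2), it is invertible unless the other rows are all parallel. Under (L1), we must show that for almost every choice the largest eigenvalue of $B$ is simple and its eigenvector is not orthogonal to $b$.

Choose $j\ne i$ with $r_{ij}\ne0$. Write $y=x_j$, $w=w_{ij}$, $B=B_0+wyy^T$ and $b=b_0+wr_{ij}y$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B_0$, with orthonormal eigenvectors $y_1,\dots,y_d$.

The product $\prod_{k\ne l}(\lambda_k-\lambda_l-w)$ is a polynomial in the remaining $n-2\ge2$ rows. To see that it is not identically zero, take all but one of these rows equal, and turn the last through an angle in $(0,\pi/2)$. Each difference $\lambda_k-\lambda_l$ is then either zero or strictly monotone in the angle. Hence $\lambda_1-\lambda_2\ne w$ for almost every choice of these rows. Fix such a choice.

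The set of $y$ for which $\lambda_{\max}(B)$ is simple is open. By interlacing, it contains both open hemispheres on which $\langle y,y_1\rangle\ne0$. It also contains $y_2$, since $\lambda_1\ne\lambda_2+w$. It is therefore connected and of full measure. On this set, the projection of $b$ onto the top eigenspace of $B$ is analytic in $y$. Its values at $y=\pm y_1$ are $(\langle b_0,y_1\rangle\pm wr_{ij})y_1$, which are not both zero. So it is non-zero almost everywhere, as required.

**Step 3: Runs confined near a saddle point.** Let $X^*$ be the limit of a regular run, and suppose it is not second-order stationary. Let $H$ be the symmetric operator of the form $Q$ at $X^*$, and let $z_i$ and $D_i$ be the values of $z$ and $D$ for row $i$ at $X^*$.

Passing to the limit in $z=\|z\|x^+$ gives $z_i=\mu_ix_i^*$ with $\mu_i=\|z_i\|$. By regularity, $\mu_iI+D_i$ is positive definite. The multiplier of row $i$ is $\gamma_i=\lambda-\mu_i$. By (6), the $i$th diagonal block of $H$ is therefore the restriction of the form $\mu_iI-D_i$ to $(x_i^*)^\perp$.

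Use the local coordinates $\xi_i=\Pi_ix_i$, where $\Pi_i$ projects onto $(x_i^*)^\perp$. Since $z=(x_i^Tz)x_i-\operatorname{grad}_iF$, the row update satisfies

$$
\|z\|(\xi_i^+-\xi_i)=-\Pi_i\operatorname{grad}_iF+(x_i^Tz-\|z\|)\,\xi_i . \tag{11}
$$

The functions $\|z\|$ and $x_i^Tz-\|z\|$ are Lipschitz in $\xi$, with values $\mu_i$ and $0$ at $\xi=0$. On the ball $\|\xi\|<\varrho$, the right-hand side of (11) is thus $-(H\xi)_i$ plus a function with Lipschitz constant $O(\varrho)$.

Call a run *confined* if it starts in this ball and remains there after every row update. Take two confined runs, with difference $h$ before a sweep and $h+\eta$ after it. Their difference just before row $i$ is updated is $h^i=h+(\eta_1,\dots,\eta_{i-1},0,\dots,0)$. Subtracting the two instances of (11) gives

$$
\mu_i\eta_i=-(Hh^i)_i+O(\varrho)(\|h\|+\|\eta\|).
$$

Consequently,

$$
Q(h^{i+1})-Q(h^i)=-\eta_i^T(\mu_iI+D_i)\eta_i+O(\varrho)(\|h\|+\|\eta\|)\|\eta\| .
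$$

These two relations give constants $c_1,c_2>0$, independent of small $\varrho$, such that

$$
\begin{aligned}
Q(h+\eta)&\le Q(h)-c_1\|\eta\|^2+O(\varrho)(\|h\|+\|\eta\|)\|\eta\|,\\
\|Hh\|&\le c_2\|\eta\|+O(\varrho)\|h\| .
\end{aligned} \tag{12}
$$

Let $\nu$ be the smallest modulus of a negative eigenvalue of $H$, so that $\|Hh\|^2\ge-\nu Q(h)$. For $0<\theta<\min\{1,\sqrt\nu\}$, put

$$
G(h)=-Q(h)-\theta^2\|h\|^2 .
$$

Suppose $G(h)>0$. Then $\|Hh\|\ge\theta\sqrt\nu\|h\|$. If $\varrho$ is small relative to $\theta$, the second line of (12) gives $\|h\|\le c_3\|\eta\|/\theta$, with $c_3=2c_2/\sqrt\nu$. The first line then gives

$$
G(h+\eta)-G(h)\ge\big\{c_1-2c_3\theta-\theta^2-O(\varrho/\theta)\big\}\|\eta\|^2 .
$$

Choose first $\theta$ and then $\varrho$ so small that the expression in braces is at least $c_1/2$. Since $\|\eta\|\ge\theta\|h\|/c_3$ and $G(h)\le\|H\|\|h\|^2$, we obtain $G(h+\eta)\ge(1+c_4)G(h)$ for a constant $c_4>0$. Repeating this over successive sweeps makes $G$ unbounded, which contradicts confinement.

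So the starting points of two confined runs always satisfy $G(h)\le0$. An eigenvector $h$ of $H$ with negative eigenvalue has $G(h)>0$. Each line parallel to it therefore contains at most one starting point of a confined run. These starting points form a Borel set, which is null by Fubini's theorem.

**Step 4: Conclusion.** Consider all limits of regular runs that are not second-order stationary. By the Lindelöf property, countably many of the balls from Step 3 cover them. A run converging to such a point is confined to one of these balls from some sweep onwards. Its starting point thus lies in a countable union of preimages of null sets under iterated sweeps. By Step 2, this union is null. □
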